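\documentclass[pra,twocolumn,aps,amsmath,amssymb,10pt,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs}
\usepackage{hyperref}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\map}[1]{\mathscr{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Proof{{\bf Proof.~}}
\def\qed{$\blacksquare$\medskip}

\begin{document}

\title{An infinite hierarchy of quantum switches and the cost of measuring incompatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum switch superposes the two orders of two unknown channels, a task that ordinary circuits can imitate only at exponential cost. Here we show that this gap is the first level of an infinite hierarchy. For every $N\ge3$, simulating the switch of $N$ channels takes exponentially many calls even if all processes with fewer than $N$ slots are free and can be nested to any depth. Hence no finite set of higher-order gates is efficiently universal. More generally, we determine which superpositions of orders can be built from which others: either one call to each channel suffices, or exponentially many are necessary. The same method determines when the incompatibility of many observables can be estimated at a cost independent of the dimension. For the symmetric extension of the mutual eigenspace disturbance to $N\ge4$ observables, processes with $N$ slots are necessary and sufficient. The proofs use a quantum union bound that holds without any causal order.
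\end{abstract}

\maketitle

\emph{Introduction.}---Quantum theory allows two operations to be combined in a coherent superposition of their two orders. The resulting device, the quantum switch~\cite{switch}, is the best known process with indefinite causal order~\cite{ocb}. Together with its extensions to more operations, it has applications in channel discrimination~\cite{discrimination} and query algorithms~\cite{colnaghi,araujo,taddei}. It also gives direct access to the incompatibility of observables. Gao \emph{et al.}~\cite{gao} showed that the switch estimates the mutual eigenspace disturbance (MED) of two sharp observables, and the noncommutativity of two channels, at a cost independent of the dimension and without reading any measurement outcome. They proposed to treat larger numbers of observables by similar superpositions of orders.

The cost of doing without the switch is now well understood. For unitary gates it is small, since an ordinary circuit superposes the orders of $N$ gates with $N^2$ calls~\cite{colnaghi,araujo,mothe}. For general channels it is exponential in the number of qubits. This was shown by Bavaresco \emph{et al.} (for exact simulations that call one channel only once)~\cite{bavaresco}, by Goldin and by Cheng (for bounded error and unrestricted calls)~\cite{goldin,cheng}, and by Li (with the optimal dependence on dimension and error, and with a separation for a test based on the MED)~\cite{li}. Larger families of orders are considered in Ref.~\cite{ordering}. These lower bounds concern simulators with a definite causal order. They do not apply to a laboratory that already owns a switch and can use it on arbitrary subroutines, including subroutines that contain further switches. Since two-qubit gates generate all circuits and transpositions generate all permutations, one might expect such a laboratory to superpose any orders at modest cost.

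In this paper we show that it cannot. For every $N\ge 3$, the switch of $N$ channels is exponentially more powerful than every network of processes with fewer than $N$ slots. The smaller processes are unrestricted, and may for example violate causal inequalities. The result is a case of a dichotomy that decides, by a condition on trees, whether a given superposition of orders can be obtained efficiently from given smaller processes and given other superpositions.

We then turn to the proposal of Ref.~\cite{gao}. Every set of orders defines an extension of the MED and of the noncommutativity, and we determine exactly which resources estimate it at a cost independent of the dimension. Without them the cost on $n$ qubits is $2^{\Omega(n)}$ for unsharp observables and $\Omega(n/\log n)$ for sharp ones.

\emph{Networks of processes.}---All systems are finite dimensional. A \emph{process} with $r$ slots is a multilinear map that turns $r$ channels into a channel, also when the channels have side systems on which the process does not act. Equivalently, it is a process matrix with a global input and a global output~\cite{ocb,purification}.

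Consider $N$ black boxes that implement channels $\map C_j$ with Kraus operators $(C_{j,a})_a$. An \emph{order} is a list $\pi=(\pi_1,\dots,\pi_N)$ of the boxes, and we write ${\rm id}=(1,\dots,N)$. For a set $\Pi$ of $M$ orders, the \emph{$\Pi$-switch} is the process whose output has Kraus operators
\begin{align}\label{switch}
\sum_{\pi\in\Pi}|\pi\>\<\pi|\otimes C^\pi_{\bf a}\,,\quad
C^\pi_{\bf a}:=C_{\pi_N,a_{\pi_N}}\cdots C_{\pi_1,a_{\pi_1}},
\end{align}
with ${\bf a}=(a_1,\dots,a_N)$. The \emph{$N$-switch} uses all $N!$ orders.

A \emph{toolbox} consists of all processes with at most $m$ slots, for some $m\ge2$, and of any collection of additional switches. We call the former \emph{general gates}. All gates are available in every dimension. A \emph{network} is a rooted tree in which every leaf is a call to a box or a known channel, and every other node is a gate applied to the channels produced by its children. Its cost is the number $T$ of calls. Sequential and parallel composition are two-slot processes, so networks include all ordinary circuits. A switch acting on parts of larger channels is also included, by letting the side systems travel with the target.

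Nesting is the composition provided by the definition of a process. Other wirings, such as sharing one channel between two processes, are invalid in general~\cite{composition}.\footnote{In Ref.~\cite{colnaghi} the $N$-switch is assembled from elements that take two boxes and return two separately usable boxes. Such an element is not a process in the present sense, as its output is not a channel. Our results show that the distinction is essential.}

Each network has a set of \emph{routes}, which are lists of distinct calls. The routes of a leaf are the empty list and, if the leaf is a call, that call. A route of any other node is a concatenation of routes of distinct children. For a general gate the children may come in any order. For a switch they must come in an order that agrees with one of its own. Thus a route never returns to a subtree that it has left, and every subsequence of a route is a route. We say that $\Pi$ \emph{fits} the toolbox if some network with $N$ calls, labelled $1,\dots,N$, has all the orders in $\Pi$ among its routes.

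\emph{Hierarchy of switches.}---Our main result shows that subexponentially many extra calls do not enlarge the set of switches that a toolbox can simulate. Constants in the asymptotic notation depend only on $\Pi$.

\begin{theorem}\label{thm:main}
Fix a toolbox and a set $\Pi$ of $M$ orders. If $\Pi$ fits, a network implements the $\Pi$-switch exactly with one call to each box. If $\Pi$ does not fit, then
\begin{enumerate}
\item for every fixed $\delta<1/M$, a network that reproduces the $\Pi$-switch within trace distance $\delta$, for all $n$-qubit channels and all inputs, makes $2^{\Omega(n)}$ calls;
\item there is a decision problem about boxes on $O(n^2)$ qubits that is solved with bounded error by $O(n)$ calls using $\Pi$-switches, and requires $2^{\Omega(n)}$ calls in every network over the toolbox.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{AppC}. The first bound is optimal up to the constant in the exponent, because $2^{O(n)}$ calls suffice for tomography.

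To apply the theorem, call $\Pi$ \emph{irreducible} if no set of between $2$ and $N-1$ boxes is consecutive in all of its orders. For $N\ge3$, examples are the set of all orders and the set of cyclic shifts. A pair $\{{\rm id},\sigma\}$ is irreducible exactly when $\sigma$ is a simple permutation~\cite{simple}, such as $(2,4,1,3)$. Simple permutations exist for every $N\ge4$, and their number is asymptotic to $N!/e^2$~\cite{count}. Suppose that an irreducible $\Pi$ fits, and take the lowest node that contains all $N$ calls. The calls below each child are consecutive in every route, so the $N$ calls belong to $N$ different children. This has several consequences:
\begin{enumerate}
\item The hierarchy is {\em strict at every level}. For $N\ge3$, the $N$-switch has an exponential advantage over all networks of processes with at most $N-1$ slots. For $N=4$, the two orders $(1,2,3,4)$ and $(2,4,1,3)$ already give such an advantage.
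\item {\em No finite set of processes is efficiently universal}, since the number of slots in a finite set is bounded. This includes families, such as the ordinary switch, that are supplied in every dimension.
\item Each large level contains {\em factorially many incomparable resources}. Let $\sigma$ and $\tau$ be simple permutations of length $N\ge4$. The $\{{\rm id},\tau\}$-switch, assisted by all processes with fewer than $N$ slots, efficiently simulates the $\{{\rm id},\sigma\}$-switch only if the two pairs agree up to relabelling, that is, only if $\sigma=\tau^{\pm1}$.
\end{enumerate}

\emph{Incompatibility of many observables.}---Let $M\ge 2$. Run the $\Pi$-switch with the target in a state $\rho$ and the control in the uniform superposition. Let $p_\perp$ be the probability that the control is afterwards found orthogonal to its initial state. We define ${\rm NCOM}_{\Pi,\rho}\ge 0$ by
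\begin{align}
\nonumber {\rm NCOM}^2_{\Pi,\rho}&:=\frac{M}{M-1}\,p_\perp\\
&=1-\frac{\sum_{\pi\ne\pi'}\sum_{\bf a}\Tr\big[\rho\, C^{\pi\dag}_{\bf a}C^{\pi'}_{\bf a}\big]}{M(M-1)}\,.\label{ncom}
\end{align}
The L\"uders channel of an observable with effects $(E_a)_a$ has Kraus operators $\sqrt{E_a}$. When all boxes are L\"uders channels of sharp observables, we denote the quantity by ${\rm MED}_{\Pi,\rho}$. For $N=2$ these are the quantities of Ref.~\cite{gao}.

Taking all $N!$ orders gives a \emph{symmetric MED}. For invertible $\rho$, it vanishes if and only if the observables are compatible. Indeed, it vanishes exactly when all products of spectral projectors are independent of the order, and summing over the outcomes of all but two observables shows that those two commute.

\begin{theorem}\label{thm:med}
Fix a toolbox and a set $\Pi$ of $M\ge2$ orders of $N$ boxes. If every pair of orders in $\Pi$ fits, then ${\rm NCOM}_{\Pi,\rho}$ can be estimated within $\delta$, with probability $2/3$, from $O(\delta^{-2})$ calls and copies of $\rho$ in every dimension. Otherwise, for $\delta=2^{-N-1}M^{-2}$ and a known pure state $\rho$ of $n$ qubits, every network for this task needs
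\begin{enumerate}
\item $2^{\Omega(n)}$ calls, even if the boxes are promised to be L\"uders channels of observables;
\item $\Omega(n/\log n)$ calls, even if the observables are promised to be sharp.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{AppD}. It also shows that, for a pair $\Pi$ that does not fit, exponentially many calls are needed to distinguish channels with ${\rm NCOM}_{\Pi,\rho}=0$ from channels with ${\rm NCOM}_{\Pi,\rho}=\sqrt2$. A single use of the $\Pi$-switch distinguishes them with certainty.

Different extensions of the MED therefore need different resources. The disturbance of one observable by the others, measured in a fixed sequence, corresponds to the orders $(1,\dots,N)$ and $(2,\dots,N,1)$, and the ordinary switch suffices. The same holds for the symmetric MED of three observables, because any two orders of three boxes share an adjacent pair. For $N\ge4$, dimension-independent estimation of the symmetric MED requires a process with at least $N$ slots.

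\emph{Hidden mazes.}---The hard channels move a particle through a graph whose vertices have secret names, as in the glued-trees problem~\cite{childs}. Each call draws a fresh random tag, which determines the edge taken. A vertex therefore identifies the calls that led to it, and two paths can interfere only if they use the same calls. The graph forces the two paths to use these calls in different orders. It remains to prove that a network can only traverse the graph along its routes.

For circuits one would use a hybrid argument, replacing the calls in their temporal order~\cite{bbbv,ahu}. A general process has no such order. In its place we prove a union bound (Appendix~\ref{AppA}). Suppose that detectors are placed at the inputs of the slots, and that their click probabilities, when each is used alone, add up to $w$. When all are used together, the probability of any click is at most $4w$. For a sequence of measurements this is the quantum union bound~\cite{union,union2}. Our proof uses the polynomial dependence of a process on its slots, which was used for query bounds in Ref.~\cite{abbott}, together with Harnack's inequality. An induction on the length of paths then confines every network to its routes (Appendix~\ref{AppB}).

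\emph{Conclusions and outlook.}---We have shown that superpositions of orders form an infinite hierarchy with exponential gaps, and we have characterized the efficient conversions between them. Quantum circuits can be generated from gates on two systems, whereas processes cannot be generated efficiently by nesting gates with any bounded number of slots. The hierarchy already appears in the problem of measuring incompatibility.

For sharp observables our lower bound settles when the cost is independent of the dimension, but it is only nearly linear in the number of qubits. The loss comes from repeatability, which allows long paths in the maze. We do not know whether an exponential bound holds in this case. Another question is whether Theorem~\ref{thm:med} remains true when $\rho$ is maximally mixed. Finally, it would be interesting to extend the classification to target processes other than switches.

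\appendix

\section{Union bound for arbitrary processes}\label{AppA}

Fix a process with at most $T$ slots and its input state. Let $V_t$ be an operator from the input of slot $t$ to its output tensored with an environment. Purifying the process matrix and the input state gives a vector $\psi[V_1,V_2,\dots]$ that is linear in each $V_t$. If all $V_t$ are isometries, it is a unit vector that purifies the output for the corresponding channels.

Fix isometries in all slots except $t$, and put $V$ in slot $t$. The squared norm of $\psi$ is a positive linear function of the Choi operator of the completely positive map dilated by $V$, and equals one on all channels. Such a function is a one-slot process, and has the form $\Tr[\rho_tV^\dag V]$ for a density matrix $\rho_t$~\cite{ocb}. By polarization,
\begin{align}\label{oneslot}
\<\psi[\dots V\dots]\,|\,\psi[\dots V'\dots]\>=\Tr[\rho_tV^\dag V']\,.
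\end{align}
We call $\rho_t$ the \emph{state received} by slot $t$. It depends only on the channels in the other slots.

\begin{lemma}\label{lem:union}
Let $V_t$ and $V_t'$ be isometries and $B_t$ projectors such that $V_t(I-B_t)=V_t'(I-B_t)$ for all $t$. Let $w=\sum_t\Tr[\rho_tB_t]$, where the states $\rho_t$ are computed with the isometries $V_t$. Then
\begin{align}
\big\|\psi[V_1,V_2,\dots]-\psi[V_1',V_2',\dots]\big\|\le4\sqrt{Tw}\,.
\end{align}
\end{lemma}

\Proof For $z\in\mathbb C$, let $\psi(z)$ be the vector obtained by putting $V_t(I-B_t+zB_t)$ in every slot. It is a polynomial of degree at most $T$, and a unit vector whenever $|z|=1$. By the maximum principle, $\|\psi(z)\|\le1$ on the unit disc. Hence
\begin{align}
f(z):=1-{\sf Re}\<\psi(1)|\psi(z)\>
\end{align}
is harmonic and nonnegative there, with $f(1)=0$. By the product rule and Eq.~(\ref{oneslot}), its derivative along the real axis at $z=1$ is $-w$. Harnack's inequality gives
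\begin{align}
f(r)\ge\frac{1-r}{1+r}\,f(0)\,,\qquad 0\le r<1\,.
\end{align}
Dividing by $1-r$ and letting $r\to1$, we obtain $f(0)\le2w$. In particular $\|\psi(0)\|\ge1-2w$, and
\begin{align}\label{unionbound}
\|\psi(1)-\psi(0)\|^2\le4w\,,\qquad 1-\|\psi(0)\|^2\le4w\,.
\end{align}
The second inequality is the union bound stated in the main text.

Define $\chi(z)=\sum_{i=0}^Tz^i\chi_i$ in the same way from the $V_t'$. Then $\chi_0=\psi(0)$, and Parseval's identity gives $\sum_i\|\chi_i\|^2=1$. By Eq.~(\ref{unionbound}) and the Cauchy--Schwarz inequality,
\begin{align}
\|\chi(1)-\psi(0)\|\le\sum_{i\ge1}\|\chi_i\|\le2\sqrt{Tw}\,.
\end{align}
The triangle inequality concludes the proof. \qed

A network is itself a process whose slots are its calls, so the lemma applies to networks.

\section{Networks follow their routes}\label{AppB}

{\bf The state received by a call.} In this appendix we allow one more type of gate. A \emph{classical switch} measures part of its input and, according to the outcome, selects a list of distinct slots. It applies these slots in sequence, with known channels before, between and after them, which may depend on the outcome. Unlisted slots receive a fixed state and their outputs are discarded. We require every slot to occur in some list. In a route, the children must form a subsequence of one of the lists. Sequential composition is the case of a single list. As before, subsequences of routes are routes, and each single call is a route.

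\begin{lemma}\label{lem:reduce}
For every network $\map N$ and call $t$ there is a network $\map N/t$, using some of the other calls, with two properties. On every input, it outputs the state received by $t$ in $\map N$. Moreover, if $u$ is a route of $\map N/t$, then $u$ followed by $t$ is a route of $\map N$.
\end{lemma}

\Proof We use induction on the depth of $t$. If $\map N$ is the leaf $t$, take the identity channel. Otherwise, let $\map X$ be the child of the top gate that contains $t$.

By Eq.~(\ref{oneslot}), the state received by $\map X$ is obtained as follows: replace $\map X$ by the channel that moves its input to a side output and prepares a fixed state, and keep only this side output. This defines a reduced gate acting on the other children. If the top gate is general, so is the reduced gate. If it is a quantum or classical switch, the control is discarded, and the reduced gate is a classical switch whose lists consist of the children preceding $\map X$. A list that omits $\map X$ is replaced by the empty list, and children that occur in no list are deleted. In all cases, a route of the reduced gate followed by a route of $\map X$ is a route of $\map N$.

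Again by Eq.~(\ref{oneslot}), the state of any side output of $\map X$ is found by running $\map X$ on the state that it receives. Hence we can take $\map N/t$ to be the reduced gate followed in sequence by $\map X/t$. Its routes have the form $u_1u_2$, with $u_1$ a route of the reduced gate and $u_2$ a route of $\map X/t$. By induction $u_2t$ is a route of $\map X$, so $u_1u_2t$ is a route of $\map N$. \qed

{\bf Mazes.} A \emph{maze} for a network is a finite graph $G$ with some vertices designated as roots. Each edge carries a sign and is labelled by a call. We require that
\begin{enumerate}
\item edges with the same label have no common vertex;
\item each vertex $v$ has a set of calls $S(v)$, empty for the roots, such that the sets at the two ends of an edge labelled $t$ differ exactly in $t$.
\end{enumerate}
The \emph{height} is $\max_v|S(v)|$. A \emph{walk} is a path that starts at a root and has distinct labels. The labels of a walk ending at $v$ are exactly the elements of $S(v)$. Let $G^*$ consist of the roots and of all walks whose labels, in order, form a route.

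The Hilbert space has an orthonormal basis made of the roots and of $D$ further vectors $|1\>,\dots,|D\>$. The \emph{name} of a root $v$ is $e_v=|v\>$. The other vertices have names $e_v=\pm|y_v\>$, where $y$ is a uniformly random injection into $\{1,\dots,D\}$ and the signs are independent and uniform. For a subgraph $H$, let $U_t^H$ be the unitary that exchanges the names at the two ends of each $t$-edge of $H$, multiplies them by the sign of that edge, and fixes all other basis vectors. It depends only on the names of vertices on edges of $H$. The gates and the input of the network are independent of the names.

\begin{lemma}\label{lem:maze}
Consider a network with at most $T$ calls, and a maze $G$ with at most $K<D$ vertices and height at most $L$. Let $\rho_t$ be the states received when the calls apply $U_t^{G^*}$. Let $B_t$ project on the names of the ends of those $t$-edges that are not in $G^*$. Then, on average over the names,
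\begin{align}\label{eps}
\E\sum_t\Tr[\rho_tB_t]\le\epsilon:=(34T^2)^{L+2}\frac K{D-K}\,.
\end{align}
Consequently, the outputs for $U_t^G$ and $U_t^{G^*}$ have average trace distance at most $4\sqrt{T\epsilon}$.
\end{lemma}

\Proof Put $\eta=K/(D-K)$. We use the following observation. Suppose that a state depends only on the names in a set of vertices containing the roots. Given these names, each remaining $y_v$ is uniform over at least $D-K$ values. The average weight of the state on the names of the remaining vertices is therefore at most $\eta$.

Let $G_{-1}$ be the union of the connected components of the roots. For $h\ge0$, let $G_h$ consist of the roots and of the walks whose first $h$ labels (all labels, for shorter walks) form a route. Thus $G_L=G^*$. Let $\epsilon_h$ be the supremum of the left side of Eq.~(\ref{eps}), with $G_h$ in place of $G^*$, over all networks with at most $T$ calls and all mazes with at most $K$ vertices. An edge outside $G_{-1}$ has both ends outside $G_{-1}$, so the observation gives $\epsilon_{-1}\le T\eta$.

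Now fix $h\ge0$ and a call $t$, and define $\rho_t$ and $B_t$ using $G_h$. Let $H$ have the vertices of $G$ and those edges of $G_h$ that are labelled by calls of $\map N/t$. It is a maze for $\map N/t$, as one sees by restricting the sets $S(v)$ to these calls. By Lemma~\ref{lem:reduce}, $\rho_t$ is the output of $\map N/t$ on this maze. Let $H'=H_{h-1}$, formed with the routes of $\map N/t$.

We claim that every $t$-edge of $G$ with an end $v$ in $H'$ belongs to $G_h$. The vertex $v$ is connected to a root without using $t$-edges, so $t\notin S(v)$. There are two cases.
\begin{enumerate}
\item Suppose $|S(v)|\ge h$. Since $v$ lies in $G_h$, it ends a walk whose first $h$ labels form a route. Appending the $t$-edge gives another such walk.
\item Suppose $|S(v)|<h$. Since $v$ lies in $H_{h-1}$, it ends a walk whose whole list of labels is a route of $\map N/t$. Appending $t$ gives a route of $\map N$, by Lemma~\ref{lem:reduce}.
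\end{enumerate}
This proves the claim. Hence $B_t$ involves only names of vertices outside $H'$.

Let $\rho'$ be the output of $\map N/t$ on $H'$. The observation gives $\E\Tr[\rho'B_t]\le\eta$. By Lemma~\ref{lem:union}, the states $\rho_t$ and $\rho'$ have purifications whose average squared distance is at most $16T\epsilon_{h-1}$. Therefore $\E\Tr[\rho_tB_t]\le2\eta+32T\epsilon_{h-1}$. Summing over $t$, we obtain
\begin{align}
\epsilon_h\le2T\eta+32T^2\epsilon_{h-1}\,,
\end{align}
and by induction $\epsilon_h\le(34T^2)^{h+2}\eta$. This proves Eq.~(\ref{eps}). The last assertion follows from Lemma~\ref{lem:union} and Jensen's inequality, because $U_t^G$ and $U_t^{G^*}$ agree on the kernel of $B_t$. \qed

\section{Proof of Theorem 1}\label{AppC}

{\bf Exact construction.} Suppose that $\Pi$ fits, and take a tree in which all its orders are routes. Replace each general gate by the full switch with the same number of slots, and each known channel by the identity. For every node and every $\pi\in\Pi$, choose an order of that node's switch that agrees with $\pi$.

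Let the control $|\pi\>$ travel with the target. Before each switch, compute the chosen order into its own control register, and uncompute it afterwards. By induction from the leaves, each node has Kraus operators of the form $\sum_\pi|\pi\>\<\pi|\otimes C^\pi$, where $C^\pi$ is the product, in the order $\pi$, of Kraus operators of the boxes below it. These operators preserve $|\pi\>$, so the uncomputation is exact. At the top node we obtain Eq.~(\ref{switch}).

\medskip

{\bf Hard channels.} Suppose that $\Pi$ does not fit. Then $N\ge3$ and $M\ge2$. Put
\begin{align}\label{parameters}
b=\lfloor n/(6N)\rfloor\,,\qquad k=2^b\,,
\end{align}
and choose $D$ so that the total dimension is $2^n$. We may assume $T\le k$.

A string $x=(x_1,\dots,x_N)$ is \emph{$\pi$-ordered} if its nonzero entries occupy the positions $\pi_1,\dots,\pi_i$ for some $0\le i\le N$. Position $j$ is \emph{$\pi$-active} in $x$ if the entries that precede $j$ in $\pi$ are all nonzero and those that follow it are all zero. This condition does not involve $x_j$.

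The vertices are the pairs $(\pi,x)$, where $\pi\in\Pi$ and $x\in\{0,\dots,k\}^N$ is $\pi$-ordered. The roots are the pairs $(\pi,0)$. For $1\le a\le k$, let $U_{j,a}$ permute the names by exchanging the values $x_j=0$ and $x_j=a$ whenever $j$ is $\pi$-active. It fixes all other basis vectors. The boxes are
\begin{align}\label{boxes}
\map C_j(\rho)=\frac1k\sum_{a=1}^kU_{j,a}\,\rho\,U_{j,a}^\dag\,.
\end{align}
On the input $M^{-1/2}\sum_\pi|\pi\>\otimes e_{(\pi,0)}$, the $\Pi$-switch outputs the uniform mixture of the orthonormal vectors
\begin{align}
|\phi_{\bf a}\>=\frac1{\sqrt M}\sum_{\pi\in\Pi}|\pi\>\otimes e_{(\pi,{\bf a})}\,,\quad{\bf a}\in\{1,\dots,k\}^N.
\end{align}

Consider a network in which call $t$ addresses box $j(t)$. By multilinearity, its output is an average over independent uniform \emph{tags} $\alpha_t$, with call $t$ applying $U_{j(t),\alpha_t}$. The tags are distinct except with probability at most $T^2/k$. Fix distinct tags. The exchanges made by the calls form a maze $G$ with positive edge signs and
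\begin{align}\label{grading}
S(\pi,x)=\{t:\ x_{j(t)}=\alpha_t\}\,.
\end{align}
Its height is at most $N$, and it has at most $K=M(k+1)^N$ vertices. In Eq.~(\ref{eps}) we thus have $\epsilon=O(k^{3N+4}2^{-n})$, which is at most $k^{-2}$ for large $n$.

For every ${\bf a}\in\{1,\dots,k\}^N$, at least one of the $M$ vertices $(\pi,{\bf a})$ lies outside $G^*$. Indeed, a walk to $(\pi,{\bf a})$ has the labels $t_{\pi_1},\dots,t_{\pi_N}$, where $t_j$ is the unique call with tag $a_j$. If all these lists were routes, replacing the other calls by known channels would show that $\Pi$ fits.

Fix the injection $y$ and the signs of the names in $G^*$, and let $\E'$ denote the average over the remaining signs. If $u\ge1$ of the vertices $(\pi,{\bf a})$ lie outside $G^*$, the nonzero eigenvalues of $\E'|\phi_{\bf a}\>\<\phi_{\bf a}|$ are among $(M-u)/M$ and $1/M$. Hence
\begin{align}\label{norm}
\big\|\,\E'|\phi_{\bf a}\>\<\phi_{\bf a}|\,\big\|\le1-\frac1M\,.
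\end{align}
For different $\bf a$, these operators have orthogonal supports and involve disjoint sets of signs.

\medskip

{\bf Simulation.} The output of the $\Pi$-switch passes the test $Q=\sum_{\bf a}|\phi_{\bf a}\>\<\phi_{\bf a}|$ with certainty. The output of the network on $G^*$ is independent of the signs averaged in Eq.~(\ref{norm}), and so passes with average probability at most $1-1/M$. By Lemma~\ref{lem:maze}, the actual output passes with average probability at most
\begin{align}
1-\frac1M+\frac{T^2}k+4\sqrt{T\epsilon}\le1-\frac1M+\frac{5T^2}k\,.
\end{align}
A simulation with error $\delta$ therefore needs $T^2\ge k(1/M-\delta)/5$.

\medskip

{\bf Decision problem.} Let $R$ project on the span of the vectors $\phi_{{\bf a}^1}\otimes\dots\otimes\phi_{{\bf a}^b}$ with pairwise distinct ${\bf a}^1,\dots,{\bf a}^b$. Add a box on $O(n^2)$ qubits that measures $\{R,I-R\}$ and discards its input. It returns a secret bit $s$ on the first outcome and a blank symbol on the second. The problem is to find $s$. With $b$ uses of the $\Pi$-switch and one call to the new box, we succeed with probability at least $1-b^2/k$.

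For the lower bound, fix distinct tags. Compare the network with the one that runs on $G^*$ and in which the new box always returns the blank. The latter is independent of $s$. The two versions of the new box have dilations that move the input into the environment and agree on the kernel of $R$. Eq.~(\ref{norm}) gives $\|\E'R\|\le(1-1/M)^b$. Apply Lemma~\ref{lem:union} with the projectors of Lemma~\ref{lem:maze} at the calls to the $\map C_j$, and with $R$ at the calls to the new box. Then $\E w\le\epsilon+T(1-1/M)^b$. The average outputs for $s=0$ and $s=1$ thus have trace distance at most
\begin{align}
\frac{T^2}k+8\sqrt{Tk^{-2}+T^2(1-1/M)^b}\,.
\end{align}
Success probability $2/3$ requires this to be at least $1/3$, so $T=2^{\Omega(n)}$. \qed

\section{Proof of Theorem 2}\label{AppD}

{\bf Estimation.} Suppose that every pair of orders fits. By Theorem~\ref{thm:main}, we can run the switch of each pair $r$ times. Let $\hat p$ be the overall frequency with which the control is found orthogonal to its initial state. By Eq.~(\ref{ncom}), its mean is $p={\rm NCOM}_{\Pi,\rho}^2/2$, and its variance is at most $p/r$. Hence $\E(\sqrt{\hat p}-\sqrt p)^2\le1/r$, and $r=O(\delta^{-2})$ suffices.

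\medskip

{\bf Reduction to an irreducible pair.} Suppose that some pair does not fit. Take a minimal set $J$ of boxes such that the restriction of the pair to $J$ does not fit. Then $|J|\ge3$, and the restricted pair is irreducible. Otherwise, some proper subset $J'$ with at least two elements would be consecutive in both orders. By minimality, there would be a tree for $J'$ and a tree for $J$ with $J'$ reduced to one box. Substituting the first into the second would show that the pair fits.

We make the boxes outside $J$ identity channels, which measure the trivial observable. From now on we write $N$ for $|J|$, and relabel so that the restricted pair is $\{{\rm id},\sigma\}$. No set of size between $1$ and $N-1$ is an initial segment of both orders, since that set or its complement would contradict irreducibility. In particular, $\sigma_1\ne1$ and $\sigma_N\ne N$.

\medskip

{\bf Hard observables.} We keep the parameters (\ref{parameters}). The vertices are now the strings $x$ that are ordered for ${\rm id}$ or for $\sigma$. The only root is $x=0$, and $\rho$ is the projector on its name. A position is \emph{active} if it is active for one of the two orders. The unitary $U_{j,a}$ changes $x_j$ when $j$ is active, in one of two ways.
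\begin{enumerate}
\item {\em Unsharp case.} The entries lie in $\{0,\dots,k\}$, and $U_{j,a}$ exchanges the values $0$ and $a$, so that $U_{j,0}=I$. The tag $a$ is $0$ with probability $1/2$, and is otherwise uniform in $\{1,\dots,k\}$.
\item {\em Sharp case.} The entries lie in $\mathbb Z_2^b$, and $U_{j,a}$ adds $a$ to $x_j$. The tag is uniform in $\mathbb Z_2^b$.
\end{enumerate}
A secret bit $s$ is encoded by conjugating all the unitaries $U_{\sigma_1,a}$ with $(I-2\rho)^s$. Thus the edges of box $\sigma_1$ at the root have sign $(-1)^s$, and all other edges have sign $+1$. Box $j$ applies $U_{j,a}$ with a random tag.

In the first case, the box is the L\"uders channel of the observable with effects $(I\pm U_{j,a})/(2k)$, $1\le a\le k$. In the second case, $a\mapsto U_{j,a}$ is a representation of $\mathbb Z_2^b$. The box is then the L\"uders channel of the sharp observable whose eigenspaces are the isotypic components.

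Evaluate Eq.~(\ref{ncom}) with Kraus operators proportional to the $U_{j,a}$. For given tags, the overlap between the states produced by two orders is $0$ or $1$ when $s=0$. When $s=1$ it is real and has the same modulus. With probability at least $2^{-N}$ all tags are nonzero, and then the overlap for the chosen pair is $(-1)^s$. Hence the two values of ${\rm NCOM}^2_{\Pi,\rho}$ differ by at least $4\cdot2^{-N}/M^2$. They do not depend on the names. Since ${\rm NCOM}_{\Pi,\rho}\le\sqrt2$, an estimate within $\delta$ determines $s$.

\medskip

{\bf The two mazes.} Fix the tags $\alpha_t$ of all calls. In the unsharp case, calls with tag $0$ are known channels. The other tags are distinct except with probability at most $T^2/k$. As in Eq.~(\ref{grading}), they define a maze of height at most $N$, with $\epsilon\le k^{-2}$ for $T\le k$ and large $n$.

In the sharp case, the tags are linearly independent except with probability at most $2^{T-b}$. Choose linear functionals $\ell_t$ with $\ell_t(\alpha_{t'})=1$ for $t'=t$ and $0$ otherwise, and put
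\begin{align}
S(x)=\{t:\ \ell_t(x_{j(t)})=1\}\,.
\end{align}
This defines a maze of height at most $T$ with at most $K=2^{bN}\le 2^{n/6}$ vertices. If $T\le n/(20\log_2n)$, then $(34T^2)^{T+2}\le n^42^{n/10}$ for large $n$. Both $\epsilon$ and $2^{T-b}$ are then exponentially small in $n$.

\medskip

{\bf Independence from the secret.} In either maze, an entry that becomes nonzero along a walk stays nonzero, because the labels of a walk are distinct. Say that a nonempty walk has type ${\rm id}$ or type $\sigma$ according to whether it begins with box $1$ or box $\sigma_1$.

If the nonzero positions are $1,\dots,i$ with $0<i<N$, only $i$ and $i+1$ are active, since this set is not an initial segment of $\sigma$. If all entries are nonzero, only $N$ and $\sigma_N$ are active. A walk of type ${\rm id}$ therefore calls the boxes in nondecreasing order until it first calls box $N$, and afterwards calls only boxes $N$ and $\sigma_N$. The symmetric statement holds for type $\sigma$.

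We claim that two walks of different types, both following routes, cannot end at the same vertex $x$. Suppose that they do. Then all entries of $x$ are nonzero, and both walks use the set of calls $S(x)$. Let $t_{\sigma_N}$ be the first call to box $\sigma_N$ in the walk of type ${\rm id}$. Let $t_N$ be the first call to box $N$ in the walk of type $\sigma$. For every other $j$, let $t_j$ be any call to box $j$ in $S(x)$. These $N$ calls occur in the order ${\rm id}$ in the first walk and in the order $\sigma$ in the second. Subsequences of routes are routes, so $\{{\rm id},\sigma\}$ fits, a contradiction.

It follows that $G^*$ consists of two parts that meet only at the root. The edges of $G^*$ with sign $(-1)^s$ are exactly those joining the root to the part of type $\sigma$. Reversing the signs of the names of all non-root vertices in this part changes the unitaries $U_t^{G^*}$ for $s=0$ into those for $s=1$. This operation preserves the distribution of the names. The average output on $G^*$ is therefore independent of $s$.

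By Lemma~\ref{lem:maze}, the actual average outputs for $s=0$ and $s=1$ have trace distance at most $T^2/k+8\sqrt{T\epsilon}$ in the unsharp case, and at most $2^{T-b}+8\sqrt{T\epsilon}$ in the sharp case. Finding $s$ with probability $2/3$ requires a distance of at least $1/3$. This gives $T=2^{\Omega(n)}$ and $T=\Omega(n/\log n)$, respectively. \qed

Finally, the proof of the exponential bound is unchanged if the tag $0$ is omitted in the unsharp case. For $M=2$, the resulting channels have ${\rm NCOM}_{\Pi,\rho}=0$ when $s=0$ and ${\rm NCOM}_{\Pi,\rho}=\sqrt2$ when $s=1$. Then $p_\perp=s$, so one use of the $\Pi$-switch reveals the secret.

\end{document}
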